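\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\newcommand{\ba}{\mathbf a}\newcommand{\bw}{\mathbf w}\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}\newcommand{\bM}{\mathbf M}\newcommand{\bQ}{\mathbf Q}
\newcommand{\bS}{\mathbf S}\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\boldsymbol\varepsilon}\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bd}{\boldsymbol\delta}\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\cM}{\mathcal M_*}\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}\newcommand{\cE}{\mathcal E}
\newcommand{\KL}{\mathrm{KL}}\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The Price of Nonnegative Weights in\\ Composite Quasi-Likelihood Variable Selection}
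\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized composite quasi-likelihood selects variables with a nonnegative combination of convex losses. Negative weights enter only afterwards, in a Newton step on the selected model. We ask what this restriction costs in selection. An entropy inequality shows that the composite quantile loss with unconstrained optimal weights, although not convex, is globally minimized at the true parameter once enough levels are used. Under a Gaussian design, every global minimizer of its $L_0$-penalized version is an oracle estimator, up to the largest dimension that any method can handle. Nonnegative combinations of convex losses reach that dimension if and only if the error density is log-concave. We bound their limit through the convex order and show that the bound is exact for one relevant variable. For strong signals the gap is determined by the Kullback--Leibler distance from the errors to the log-concave class. For contaminated normal errors, nonnegativity can multiply the required sample size by an arbitrarily large factor.
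\end{abstract}

\section{Introduction}

When predictors far outnumber observations, the loss function affects which variables are selected as well as how precisely their coefficients are estimated. Adaptive losses have mostly been designed for the second purpose. This paper measures their effect on the first.

We work with the linear model
\begin{equation}
\bY=\bX\bb^*+\be ,
\end{equation}
where $\bX$ is $n\times p$ and the errors are i.i.d.\ with unknown density $f$ and distribution function $F$. The support $\cM$ of $\bb^*$ has $s$ elements, and $\log p$ may be as large as a multiple of $n$.

Bradic, Fan and Wang (2011) penalize a composite loss $\sum_kw_k\rho_k$, where the $\rho_k$ are convex and the weights minimize the asymptotic variance. Their main example is weighted composite quantile regression, which builds on Koenker (1984) and Zou and Yuan (2008). They impose $\bw\ge0$ to keep the problem convex, and observe that the best weights can be negative. They recover the lost efficiency by one Newton step on the selected variables. Since this step cannot change the model, their simulations report identical true and false positives with and without negative weights. What happens if negative weights are allowed to choose the variables, and is anything lost by forbidding them?

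We answer both parts. First, the quantile criterion with the unconstrained optimal weights is a nonnegative combination of the spacings of the residuals. With enough levels its global minimizer has the oracle property of Fan and Li (2001), as long as $(\log p)/n$ stays below the information-theoretic limit $c^*$. Second, there is a constant $c^+\le c^*$ above which a false model beats the true one under every loss in the dictionary at once, so that no nonnegative weights can select correctly. The two constants are equal exactly when $f$ is log-concave.

The price of convexity in \emph{asymptotic variance} was determined by Feng, Kao, Xu and Samworth (2024). Celentano and Montanari (2022) found a log-concavity barrier for convex \emph{penalties}. The criterion studied here is a rank dispersion in the sense of Jaeckel (1972), but with a non-monotone score. Tu, Wu, Zhang and Zhou (2026) study such rank regressions and note their link with negative quantile weights. For selection, Jin, Kim and Rao (2010) found the sharp limit under normal errors and noted that the same value can be achieved for other errors of equal variance. Scarlett and Cevher (2017) give the general mutual information conditions, for a decoder that knows the error law, the sparsity and the law of the coefficients. Thus the form of $c^*$ is known. To our knowledge, the global oracle property of the signed criterion, the limit $c^+$ and the characterization of the gap are new.

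Section~\ref{s2} defines the signed criterion and a data-driven procedure. Section~\ref{s3} states the results, Section~\ref{s4} applies them to particular errors, and Section~\ref{s5} discusses their scope. Conditions, lemmas and proofs are in Appendices A, B and C.

\section{Penalized composite quantile regression with signed weights}\label{s2}

Let $\tau_k=k/(K+1)$ and $\rho_\tau(t)=\tau t_++(1-\tau)t_-$. For $\bw\in\mathbb R^K$ and $\br\in\mathbb R^n$ put
\begin{equation}
L_\bw(\br)=\sum_{k=1}^Kw_k\min_b\sum_{i=1}^n\rho_{\tau_k}(r_i-b).
\end{equation}
Each intercept is profiled out before its weight is applied. For $\bw\ge0$ this is the usual criterion. Let $J=f\circ F^{-1}$, $a_k=J(\tau_k)$, $\Gamma_\tau(u)=\min(\tau,u)-\tau u$ and $M_{kl}=\Gamma_{\tau_k}(\tau_l)$. The variance factor $\sigma_\bw^2=\bw^T\bM\bw/(\ba^T\bw)^2$ is minimized by $\bw_{opt}=\bM^{-1}\ba$.

Let $\mathcal H$ be the space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square integrable derivative, with inner product $\langle A,\tilde A\rangle=\int A'\tilde A'$. For $A\in\mathcal H$ and a distribution function $G$ with finite variance, define
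\begin{equation}\label{D}
D_A(G)=\int_{\mathbb R}A(G(x))\,dx=-\int_0^1A'(u)G^{-1}(u)\,du .
\end{equation}
We write $D_A(V)$ when $G$ is the law of a random variable $V$, and $D_A(\br)$ when it is the empirical law of a vector $\br$. With $W_2$ the Wasserstein distance, the Cauchy--Schwarz inequality gives
\begin{equation}\label{lip}
|D_A(G)-D_A(\tilde G)|\le\|A\|\,W_2(G,\tilde G).
\end{equation}
Since $\min_bE\rho_\tau(V-b)=D_{\Gamma_\tau}(V)$, the function $A_\bw=\sum_kw_k\Gamma_{\tau_k}$ satisfies
\begin{equation}\label{sp}
n^{-1}L_\bw(\br)=D_{A_\bw}(\br)=\sum_{i=1}^{n-1}A_\bw(i/n)\,(r_{(i+1)}-r_{(i)}).
\end{equation}

Here $A_\bw$ is the broken line with value $(\bM\bw)_k$ at $\tau_k$. The loss is therefore nonnegative whenever $\bM\bw\ge0$, a weaker requirement than $\bw\ge0$. The optimal weights always meet it, because $\bM\bw_{opt}=\ba$. Their broken line $J_K$ interpolates $J$ and is its orthogonal projection on the span of the $\Gamma_{\tau_k}$. If $I$ is the Fisher information and $e_K=\ba^T\bM^{-1}\ba/I$ is the efficiency relative to maximum likelihood, then $\|J-J_K\|^2=I(1-e_K)\to0$ as $K\to\infty$.

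Fix $\eta\in(0,1)$ and put $\lambda_n=(1+\eta)(\log p)/n$. Our estimator is any
\begin{equation}\label{est}
\hat\bb_\bw\in\arg\min_{\bb\in\mathbb R^p}\big\{n^{-1}L_\bw(\bY-\bX\bb)+\lambda_n\|\bb\|_0\big\}.
\end{equation}
It exists when $\bM\bw\ge0$, since the loss is then nonnegative and piecewise linear.

The weights are learned in two steps. Let $m=\lceil\log n\rceil$, and let $\mathcal A_n\subset\mathcal H$ consist of the broken lines with values in $[m^{-2},m]$ at the knots $k/(m+1)$, $k=1,\dots,m$. Put
\[
\ell_n(A)=\frac1{n-1}\sum_{i=1}^{n-1}\log A(i/n),\qquad
\hat h(\br)=\min_{A\in\mathcal A_n}\{D_A(\br)-1-\ell_n(A)\}.
\]
First, let $\hat\bb^{(0)}$ minimize $\hat h(\bY-\bX\bb)+\lambda_n\|\bb\|_0$, and let $\hat F$ be the empirical distribution of its residuals. Second, use (\ref{est}) with
\begin{equation}\label{what}
\hat\bw=\bM^{-1}\hat\ba,\qquad
\hat a_k=\frac{2\tau_1^3}{\hat F^{-1}(\tau_k+\tau_1^3)-\hat F^{-1}(\tau_k-\tau_1^3)},
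\end{equation}
where $\hat a_k=0$ if the denominator vanishes.

\medskip\noindent{\bf Remark 1:} If $\bM\bw>0$, then (\ref{sp}) shows that $\exp(-L_\bw)$ has integral $n!/\prod_{i<n}nA_\bw(i/n)$ over the differences $r_i-r_1$. The quasi-likelihood is thus an exact likelihood with independent exponential spacings. This is the stationary law of rank-based Brownian particles (Pal and Pitman, 2008, Theorem 8). The first step maximizes this likelihood over weights and coefficients, with a penalty in the style of Barron and Cover (1991).

\section{Sampling properties}\label{s3}

Write $h$ for differential entropy and $N=e^{2h(\varepsilon)}/(2\pi e)$. For a standard normal $Z$ independent of $\varepsilon$, put
\[
H(t)=h(\varepsilon+\sqrt tZ)-h(\varepsilon).
\]
We take $\cM=\{1,\dots,s\}$ and split $\bX=(\bS,\bQ)$ and $\bb=(\bb_1^T,\bb_2^T)^T$ accordingly.

\subsection{Identification}

At a wrong parameter, the residual is the error plus an independent variable $W$. For nonnegative weights, Jensen's inequality shows that this cannot lower the risk. For the optimal signed weights, the increase of entropy takes its place.

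\begin{theorem}\label{t1}
Assume Condition~\ref{c1}.

(i) For every nonconstant $W$ that has finite variance and is independent of $\varepsilon$,
\[
D_J(\varepsilon+W)\ge\exp\{h(\varepsilon+W)-h(\varepsilon)\}>1=D_J(\varepsilon).
\]

(ii) If $e_K>1-(NI)^{-2}$, then $D_{J_K}(\varepsilon+\sqrt tZ)>D_{J_K}(\varepsilon)$ for all $t>0$.

(iii) For every $K\ge2$ there are a density satisfying Condition~\ref{c1} and a $t>0$ such that $D_{J_K}(\varepsilon+\sqrt tZ)<D_{J_K}(\varepsilon)$.
\end{theorem}

Part (i) needs neither a Gaussian design nor a shape assumption on $f$. Part (iii) shows that the number of levels must depend on $f$. The functional $D_J$ is the score deviation of Parzen (1979). The Jensen step that compares it with entropy is the one behind entropy tests of fit (Parzen, 1983).

\subsection{Oracle property of the global minimizer}

Define
\begin{equation}\label{cstar}
c^*=\min_{\emptyset\ne\cT\subset\cM}\frac{H(\|\bb^*_\cT\|^2)}{|\cT|}.
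\end{equation}

\begin{theorem}\label{t2}
Assume Conditions~\ref{c1}--\ref{c3} and $nc^*\ge(1+2\eta)\log p$. There is $\kappa\in(0,\sqrt I)$, depending only on $f$, $\eta$ and the bound $B$ on $\|\bb^*\|$, such that the following hold for each fixed $K$. Let $\mathcal W=\{\bw:\bM\bw\ge0,\ \|A_\bw-J\|\le\kappa\}$.

(i) With probability tending to one, simultaneously for all $\bw\in\mathcal W$, every global minimizer (\ref{est}) has support $\cM$ and satisfies $\|\hat\bb_\bw-\bb^*\|^2=O(s\log^2n/n)$.

(ii) The weights (\ref{what}) satisfy
\[
\|A_{\hat\bw}-J\|\le\sqrt{I(1-e_K)}+2\sqrt{I/(K+1)}+o_P(1).
\]
Hence $\bw_{opt}\in\mathcal W$ and $P(\hat\bw\in\mathcal W)\to1$ for all sufficiently large $K$.
\end{theorem}

A global minimizer with support $\cM$ minimizes the unpenalized loss over the true model. Part (i) is therefore a strong oracle property.

\medskip\noindent{\bf Remark 2:} The constant cannot be improved, by the usual Fano argument. Suppose that $nc^*\le(1-\eta)\log p$, and place the nonzero coefficients at uniformly random positions. Reveal their values and all positions outside a set $\cT$ attaining (\ref{cstar}). There remain $p^{|\cT|(1-o(1))}$ equally likely supports, and the data carry information at most $nH(\|\bb_\cT^*\|^2)=n|\cT|c^*$ about them. Every selector thus errs with probability at least $\eta-o(1)$.

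\begin{theorem}\label{t3}
Under the assumptions of Theorem~\ref{t2}, let $\hat\bw$ be any weights with $P(\hat\bw\in\mathcal W)\to1$. Put $\psi_\bw(x)=\sum_kw_k(\tau_k-1\{F(x)\le\tau_k\})$. Then
\[
\Big\|\hat\bb_{\hat\bw1}-\bb_1^*-\frac1{n\,\ba^T\hat\bw}\sum_{i=1}^n\psi_{\hat\bw}(\varepsilon_i)\bS_i\Big\|=o_P(\sqrt{s/n}).
\]
In particular, if $s$ is fixed and $\hat\bw\to\bw$ in probability, then $\sqrt n(\hat\bb_{\hat\bw1}-\bb_1^*)$ converges in law to $\mathcal N(0,\sigma_\bw^2\mathbf I_s)$.
\end{theorem}

This is the limit law of the one-step estimator. Since $\sigma_\bw^{-2}=\langle A_\bw,J\rangle^2/\|A_\bw\|^2\ge I-\|A_\bw-J\|^2$, the weights (\ref{what}) come arbitrarily close to full efficiency as $K$ grows.

\subsection{The limit for nonnegative weights}

In this subsection $s$ and $\bb_1^*$ are fixed and $(\log p)/n\to c\in(0,\infty)$. By Theorem~\ref{t2}, signed weights succeed for every $c<c^*$ if $\eta$ is small and $K$ is large.

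Write $V\preceq\varepsilon$ if $E\varphi(V-EV)\le E\varphi(\varepsilon)$ for all convex $\varphi$. For nonempty $\cT\subset\cM$ and a generic observation, put $Y_\cT=\varepsilon+\sum_{j\in\cT}\beta_j^*X_j$. Call a random vector $\bZ=(Z_j)_{j\in\cT}$, jointly distributed with $Y_\cT$, a \emph{substitute} for $\cT$ if $Y_\cT-\bg^T\bZ\preceq\varepsilon$ for some $\bg$. It describes spurious columns that fit at least as well as the true ones under every convex loss. Its rarity is measured by the Kullback--Leibler divergences
\[
\cI_\cU=E\,\KL\big(\text{law of }\bZ_\cU\text{ given }Y_\cT\,\big\|\,\mathcal N(0,\mathbf I_{|\cU|})\big),\qquad\cU\subset\cT .
\]
Define
\begin{equation}\label{cplus}
c^+=\min_{\emptyset\ne\cT\subset\cM}\ \inf_{\text{substitutes for }\cT}\ \max_{\emptyset\ne\cU\subset\cT}\frac{\cI_\cU}{|\cU|}.
\end{equation}
This has the form of a mismatched decoding rate (Lapidoth, 1996), with the convex order in place of a single decoding metric. For $s=1$, optimizing over the location and scale of $Z_1$ gives
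\[
c^+=\inf_{V\preceq\varepsilon}\Big\{\tfrac12\log\{2\pi e\,\Var(Y-V)\}-h(V\mid Y)\Big\},
\]
where the infimum is over joint laws of $V$ and the response $Y$.

\begin{theorem}\label{t4}
Assume Conditions~\ref{c1} and \ref{c2}.

(i) Let $c>c^+$. Let $\rho_1,\dots,\rho_K$ be convex functions of at most quadratic growth, each with a unique minimizer. With probability tending to one there is $\bb'$, with $\|\bb'\|_0\le s$ and support different from $\cM$, such that for every $k$
\[
\min_b\sum_{i=1}^n\rho_k(Y_i-\bX_i^T\bb'-b)<\min_{b,\bb_1}\sum_{i=1}^n\rho_k(Y_i-\bS_i^T\bb_1-b).
\]

(ii) Let $s=1$ and $c<c^+$. There are $K$ and $\bw\ge0$ such that, with probability tending to one, every minimizer of $L_\bw(\bY-\bX\bb)$ over $\|\bb\|_0\le1$ has support $\cM$.
\end{theorem}

Part (i) excludes all nonzero weights $\bw\ge0$, even those chosen after seeing the data and the true model. It applies with any penalty that is a nondecreasing function of model size, and also when $s$ is known. Part (ii) shows that $c^+$ is the exact limit when $s=1$.

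\begin{theorem}\label{t5}
Assume Conditions~\ref{c1} and \ref{c2}.

(i) For every $\bb_1^*$, we have $c^+\le c^*$, with equality if and only if $f$ is log-concave.

(ii) If $\bb_1^*$ is multiplied by a factor tending to infinity, then
\[
s\,(c^*-c^+)\to\Delta(f):=\min_{g\ \mathrm{log\text{-}concave}}\KL(f\,\|\,g).
\]

(iii) For fixed $\bb_1^*$ and errors $0.9\,\mathcal N(0,\nu^2)+0.1\,\mathcal N(0,25)$, we have $c^*\to\infty$ as $\nu\to0$, while $c^+$ stays bounded.
\end{theorem}

\noindent{\bf Remark 3:} Feng et al.\ (2024) show that the variance lost to convexity is governed by the log-concave projection in Fisher divergence. Part (ii) shows that selection of strong signals is governed by a different projection, the Kullback--Leibler one of D\"umbgen, Samworth and Schuhmacher (2011).

\section{Examples}\label{s4}

We consider the seven error laws in Table 1 of Bradic et al.\ (2011). After centering, all satisfy Condition~\ref{c1}.

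\subsection{Log-concave errors}

The normal, double exponential, $\Gamma(3,1)$ and $\mathcal B(3,5)$ densities are log-concave, so $J$ is concave. With $a_0=a_{K+1}=0$, the optimal weights are $w_k=(K+1)(2a_k-a_{k-1}-a_{k+1})\ge0$. Theorem~\ref{t2} then shows that a convex loss succeeds for every $c<c^*$. For normal errors $H(t)=\frac12\log(1+t/\sigma^2)$, and $c^*$ is the constant of Jin et al.\ (2010).

\subsection{Heavy-tailed and mixture errors}

The $t_4$ law and the two normal mixtures are not log-concave. For each of them and each signal, there is an interval $c^+<c<c^*$ on which signed weights select the true model and nonnegative weights do not.

For $t_4$ we have $I=5/7$ and $h(\varepsilon)=\frac{25}6-5\log2+\log\frac83$, so $1-(NI)^{-2}<0.32$. The median alone has efficiency $63/80$. Hence Theorem~\ref{t1}(ii) applies for every odd $K$.

The scale mixture is the case $\nu=1$ of Theorem~\ref{t5}(iii). Signed weights need about $(\log p)/c^*$ observations, and nonnegative weights need at least about $(\log p)/c^+$. The ratio of these sample sizes is unbounded as the uncontaminated observations become more precise.

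\section{Discussion}\label{s5}

For composite quantile regression, the constraint $\bM\bw\ge0$ is enough to make the criterion well defined. With nearly optimal weights, its global minimizer is optimal for selection and nearly efficient for estimation. The stronger constraint $\bw\ge0$ costs a constant factor in sample size whenever the errors are not log-concave. A Newton step on the selected model cannot recover this loss.

The results have limits. The estimator (\ref{est}) requires a combinatorial search, and we make no claim about its computation or its finite sample behavior. The selection theorems assume independent Gaussian predictors. For $s>1$ we prove that $c^+$ is an upper limit for nonnegative weights, but we prove that it is attained only when $f$ is log-concave. Finally, the positivity in (\ref{sp}) uses the quantile dictionary: an $L_1$--$L_2$ loss with a negative weight on the square is unbounded below.

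\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Regularity Conditions}

\begin{condition}\label{c1}
The errors have mean zero, finite variance $\sigma^2$, and an absolutely continuous density $f$ with $I=\int f'^2/f<\infty$.
\end{condition}

\begin{condition}\label{c2}
The entries of $\bX$ are independent standard normal variables, independent of $\be$.
\end{condition}

\begin{condition}\label{c3}
We have $s\ge1$, $s\log^2n=o(\log p)$, $s\log p=O(n)$, and $\|\bb^*\|\le B$ for a constant $B$.
\end{condition}

If $\log p\asymp n^\alpha$ and $s\asymp n^{\alpha_0}$, the growth restrictions read $\alpha_0<\alpha$ and $\alpha_0+\alpha\le1$.

Under Condition~\ref{c1}, $f$ is bounded and uniformly continuous, and $h(\varepsilon)$ is finite. The substitution $u=F(x)$ gives
\begin{equation}\label{A1}
J\in\mathcal H,\qquad\|J\|^2=I,\qquad J\circ F=f,\qquad\int_0^1\log J=-h(\varepsilon).
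\end{equation}
Let $f_t$, $F_t$ and $I_t$ be the density, distribution function and Fisher information of $\varepsilon+\sqrt tZ$. We use de Bruijn's identity (Barron, 1986) and the inequalities of Stam (1959):
\begin{equation}\label{A2}
H(t)=\frac12\int_0^tI_u\,du,\qquad0<I_t\le\frac1{I^{-1}+t},\qquad NI\ge1,\qquad e^{2H(t)}\ge1+\frac tN .
\end{equation}
Thus $H$ is strictly increasing and $I/2$-Lipschitz, and $H(x^2t)\le H(t)+\log x$ for $x\ge1$. Since Fisher information is lower semicontinuous, $H(t)/t\to I/2$ as $t\to0$.

\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Lemmas}

Lemma~\ref{l1} needs only Condition~\ref{c1}. The other lemmas assume Conditions~\ref{c1}--\ref{c3}. Write
\[
\bd=\bb-\bb^*,\qquad q=\|\bd_2\|_0,\qquad R=\frac{q\log p}n,\qquad\omega_n=\frac{s\log^2n}n,\qquad\|\cdot\|_n=\frac{\|\cdot\|}{\sqrt n}.
\]
By (\ref{lip}), $\br\mapsto D_A(\br)$ is $\|A\|$-Lipschitz for $\|\cdot\|_n$. Constants $C$ depend only on $f$ and $B$. Constants $C_K$ may also depend on $K$ and on the other fixed parameters of a statement.

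We work on the event $\{\max|X_{ij}|\le n,\ \|\be\|_n\le3\sigma/2\}$, whose probability tends to one. If $\|\bd\|_0\le n$, rounding $\bd$ toward zero to the lattice $n^{-3}\mathbb Z^p$ changes each residual by at most $1/n$. It does not increase $R$ or $\|\bd_2\|$.

\begin{lemma}\label{l1}
If $V$ has finite variance and a bounded density, then $D_J(V)\ge e^{h(V)-h(\varepsilon)}$. Also $D_J(\varepsilon)=1$, and for $A\in\mathcal H$ and $t\ge0$,
\begin{align*}
D_A(F_t)-D_A(F)&\ge e^{H(t)}-1-\|A-J\|\,\frac{\sqrt{1+It}-1}{\sqrt I}\\
&\ge H(t)-\tfrac12\|A-J\|\sqrt I\,t .
\end{align*}
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l1}:} By (\ref{A1}), $D_J(\varepsilon)=\int f=1$. Let $V$ have density $g$ and distribution function $G$. Since $G(V)$ is uniform, Jensen's inequality gives
\[
D_J(V)\ge E\frac{J(G(V))}{g(V)}\ge\exp\Big\{\int_0^1\log J+h(V)\Big\}.
\]
For $t>0$ the heat equation gives $\partial_tF_t^{-1}=-\frac12(f_t'/f_t)\circ F_t^{-1}$, whose $L_2(0,1)$ norm is $\sqrt{I_t}/2$. Integrating and using (\ref{A2}), we get $W_2(F_t,F)\le(\sqrt{1+It}-1)/\sqrt I$. Now write $D_A=D_J+D_{A-J}$ and apply (\ref{lip}). \hfill$\square$

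\begin{lemma}\label{l2}
There is $C$ such that for each $\kappa\in(0,1)$, with probability tending to one, all $A\in\mathcal A_n$ and all $\bd$ with $R\le\sqrt{\log n}$ satisfy
\[
\log D_A(\be-\bX\bd)-\ell_n(A)-h(\varepsilon)\ge\max\big\{H(\|\bd_1\|^2),\,H(\|\bd\|^2)-C\sqrt R\big\}-(1+\kappa)R-\kappa .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l2}:} \emph{A volume bound.} Fix $\bu\in\mathbb R^n$. For each of the $n!$ orderings of $\mathbf v+\bu$, the condition $D_A(\mathbf v+\bu)\le x$ describes a simplex in the spacings. Hence $\{\mathbf v:|v_1|\le n^3,\ D_A(\mathbf v+\bu)\le x\}$ has volume $2n^4(xe^{-\ell_n(A)})^{n-1}$. Let $\bV$ have i.i.d.\ entries with density $f_t$ and be independent of $\bu$. For $y\ge-\log n$ it follows that
\begin{equation}\label{B1}
P\Big\{\log D_A(\bV+\bu)-\ell_n(A)\le y-z,\ \prod_if_t(V_i)\le e^{-ny},\ |V_1|\le n^3\Big\}\le2n^5e^{-(n-1)z}.
\end{equation}

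\emph{The density condition.} We have $f_t\le C(1+t)^{-1/2}$ and $EV_1^2\le C(1+t)$. Put $\xi=\log\{C(1+t)^{-1/2}/f_t(V_1)\}\ge0$. Splitting at $|V_1|=(1+t)^{1/2}e^{x/3}$ gives $P(\xi>x)\le3Ce^{-2x/3}$. So $E\xi^2\le C_0$ for a constant $C_0$ free of $t$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, yields
\begin{equation}\label{B2}
P\Big\{\prod_if_t(V_i)>e^{-n\{h(\varepsilon)+H(t)-x\}}\Big\}\le e^{-nx^2/(2C_0)},\qquad x>0.
\end{equation}

\emph{The union bound.} Note that $s+q\le n$ for large $n$. Consider lattice points with $\|\bd\|\le n$. There are $e^{o(n)}$ choices of $\bd_1$ and, for each $q$, at most $e^{nR(1+o(1))}$ choices of $\bd_2$. Round the values of $A$ at its knots down to the form $m^{-2}(1+1/m)^j$. This leaves $e^{o(n)}$ choices, does not increase $D_A$, and changes $\ell_n(A)$ by at most $1/m$.

Apply (\ref{B1}) and (\ref{B2}) twice, with $y=h(\varepsilon)+H(t)-x$ and $z=(1+\kappa)R+\kappa/4$. The first time take $\bV=\be-\bS\bd_1$, $\bu=-\bQ\bd_2$ and $x=\kappa/4$. Here (\ref{B2}) is needed for only $e^{o(n)}$ vectors. The second time take $\bV=\be-\bX\bd$, $\bu=0$ and $x=2\sqrt{C_0R}+\kappa/4$. In both cases $|V_1|\le n^3$, and the probabilities sum to $o(1)$. The claim follows on the lattice, with $\kappa/2+o(1)$ as its last term.

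\emph{Other vectors.} We have $\|A\|\le m(m+1)$ and $\ell_n(A)\ge-2\log m-C$. On the lattice, therefore, $D_A(\be-\bX\bd)\ge n^{-o(1)}$. Rounding $\bd$ changes this quantity by at most $n^{-1+o(1)}$ and changes the squared norms by $o(1)$. This covers $\|\bd\|\le n$. If $\|\bd\|=xn$ with $x>1$, homogeneity gives
\[
D_A(\be-\bX\bd)\ge x\{D_A(\be-\bX\bd/x)-\|A\|\,\|\be\|_n\}.
\]
The first term in braces is at least $n^{1-o(1)}$, since $H(n^2)\ge\log n-C$. The second is at most $n^{o(1)}$. The inequality $H(x^2t)\le H(t)+\log x$ finishes the proof. \hfill$\square$

\begin{lemma}\label{l3}
Fix $K$, $\kappa>0$ and $C_1>0$. With probability tending to one, all $A=A_\bw$ with $\|A-J\|\le\kappa$, and all $\bd$ with $t=\|\bd\|^2\le C_1^2$ and $R\le1$, satisfy
\[
D_A(\be-\bX\bd)-D_A(\be)\ge H(t)-\kappa\sqrt I\,t-(\sqrt I+2\kappa)\|\bd_2\|\sqrt{2R}-C_K\omega_n .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l3}:} At a cost of $O(1/n)$, restrict $\bd$ to the lattice and $\bw$ to an $n^{-3}$-net of its bounded range. Then $t$ and $\|\bd_2\|^2$ take $O(n^6)$ values. For an independent standard normal vector $\bZ\in\mathbb R^n$, put
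\[
\mu_A(t)=E\{D_A(\be+\sqrt t\bZ)\mid\be\}-D_A(\be).
\]

\emph{The mean of $\mu_A$.} At each point, an empirical distribution function is a binomial proportion. So (\ref{D}) gives $E\mu_A(t)=D_{\mathcal B_nA}(F_t)-D_{\mathcal B_nA}(F)$, where $\mathcal B_nA$ is the Bernstein polynomial of $A$. Its derivative is a binomial average of the slopes $n\{A((i+1)/n)-A(i/n)\}$, so $\mathcal B_n$ is a contraction of $\mathcal H$ by Jensen's inequality. It converges to the identity on polynomials, hence on $\mathcal H$. Thus $\|\mathcal B_nA-J\|\le\kappa+o(1)$, and Lemma~\ref{l1} gives
\[
E\mu_A(t)\ge H(t)-\tfrac12(\kappa+o(1))\sqrt I\,t .
\]

\emph{Fluctuation in $\be$.} Let $\Sigma_j(\br)$ be the sum of the $j$ largest entries of $\br$. Up to a linear term, $nD_{\Gamma_\tau}(\br)$ is a convex combination of two such sums. For $1\le j<n$, as a function of $r_i$, $\Sigma_j(\br)$ is a constant plus the maximum of $r_i$ and the $j$th largest other entry. Hence changing $\varepsilon_i$ changes $\Sigma_j(\be+\bu)-\Sigma_j(\be)$ by at most $2\|\bu\|_\infty$. It therefore changes $\mu_A(t)$ by at most $C_K\sqrt{t\log n}/n$. McDiarmid's inequality and a union bound give $|\mu_A(t)-E\mu_A(t)|\le C_K\sqrt{t\omega_n}$.

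\emph{Fluctuation in $\bS$.} Let $\bar D=E\{D_A(\be-\bS\bd_1+\|\bd_2\|\bZ)\mid\be,\bS\}$. Given $\be$, it has mean $D_A(\be)+\mu_A(t)$ and is a function of a standard normal vector with Lipschitz constant $\|A\|\|\bd_1\|/\sqrt n$. There are $e^{O(s\log n)}$ triples $(\bw,\bd_1,\|\bd_2\|)$. By Gaussian concentration, all deviations from the mean are at most $C_K\sqrt{t\omega_n}$.

\emph{Fluctuation in $\bQ$.} Given $(\be,\bS)$, the variable $D_A(\be-\bX\bd)$ has mean $\bar D$ and Lipschitz constant at most $(\sqrt I+\kappa)\|\bd_2\|/\sqrt n$. For $q\ge1$, it falls below $\bar D-(\sqrt I+2\kappa)\|\bd_2\|\sqrt{2R}$ with probability at most $p^{-q\theta}$, where $\theta=(\sqrt I+2\kappa)^2/(\sqrt I+\kappa)^2>1$. There are at most $p^{q(1+o(1))}$ pairs $(\bw,\bd)$, so the union bound over all $q\ge1$ tends to zero.

Add these four bounds and use $C_K\sqrt{t\omega_n}\le\kappa\sqrt I\,t/4+C_K'\omega_n$. \hfill$\square$

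\begin{lemma}\label{l4}
For each $\zeta\in(0,1)$ there is $\kappa\in(0,\sqrt I)$, depending only on $f$, $B$ and $\zeta$, with the following property. For each fixed $K$, with probability tending to one, all $A=A_\bw\ge0$ with $\|A-J\|\le\kappa$ and all $\bd\in\mathbb R^p$ satisfy
\[
D_A(\be-\bX\bd)-D_A(\be)\ge(1-\zeta)H(\|\bd_1\|^2\wedge B^2)-(1+\zeta)R-C_K\omega_n .
\]
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{l4}:} Let $A_n$ interpolate $J(u)+\kappa u(1-u)$ at the knots of $\mathcal A_n$. It converges to that function in $\mathcal H$ and is at least $\kappa\min(u,1-u)/3$. By (\ref{A1}) and dominated convergence, for large $n$,
\begin{equation}\label{B3}
A_n\in\mathcal A_n,\qquad\|A_n-J\|\le\kappa,\qquad\ell_n(A_n)\ge-h(\varepsilon).
\end{equation}
The empirical law of $\be$ converges to $F$ in $W_2$, so $D_J(\be)\to1$. With probability tending to one,
\begin{equation}\label{B4}
D_A(\be)\le1+2\kappa\sigma\quad\text{whenever }\|A-J\|\le\kappa .
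\end{equation}

Take $2\kappa\sigma\le1$ and put $R_1=H(B^2)+2$. For $R\ge R_1$ the claim follows from $D_A\ge0$. So let $R\le R_1$. A standard Gaussian matrix with $n$ rows and at most $n$ columns has norm above $2\sqrt n+x$ with probability at most $e^{-x^2/2}$. A union bound over supports gives, with probability tending to one,
\begin{equation}\label{B5}
\|\bX\bd\|_n\le C\|\bd\|\quad\text{whenever }R\le R_1 .
\end{equation}
Consequently $D_A$ and $D_{A_n}$ differ at $\be-\bX\bd$ by at most $C\kappa(1+\|\bd\|)$.

Lemma~\ref{l2}, (\ref{B3}) and (\ref{A2}) give $D_{A_n}(\be-\bX\bd)\ge\|\bd\|/C$. For all small $\kappa$, this proves the claim when $\|\bd\|\ge C_1$, where $C_1$ depends only on $f$ and $B$. From now on let $t=\|\bd\|^2\le C_1^2$.

Choose $t_0>0$ with $H(t)\ge(1-\zeta/8)It/2$ for $t\le t_0$. Then choose $R_0\in(0,1]$ with $2C_1\sqrt{2IR_0}\le\zeta H(t_0)/2$. Require $\kappa\le\zeta\sqrt I/16$ and $\kappa\sqrt IC_1^2\le\zeta H(t_0)/2$. Three cases remain.

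If $R\le R_0$ and $t\le t_0$, the bound of Lemma~\ref{l3}, apart from $C_K\omega_n$, is at least
\[
\Big(1-\frac\zeta4\Big)\frac I2\big(\|\bd_1\|^2+\|\bd_2\|^2\big)-\Big(1+\frac\zeta8\Big)\|\bd_2\|\sqrt{2IR}
\ge(1-\zeta)H(\|\bd_1\|^2)-\frac{(1+\zeta/8)^2}{1-\zeta/4}R .
\]
The last fraction is at most $1+\zeta$.

If $R\le R_0$ and $t>t_0$, the same lemma gives the lower bound $(1-\zeta)H(t)-C_K\omega_n$.

If $R_0\le R\le R_1$, then Lemma~\ref{l2}, (\ref{B3}), (\ref{B4}) and $x-1\ge\log x$ give the lower bound $H(\|\bd_1\|^2)-R-C\kappa$. It suffices to require $C\kappa\le\zeta R_0$. \hfill$\square$

\setcounter{equation}{0}\renewcommand{\theequation}{C.\arabic{equation}}
\section*{Appendix C: Proofs of Theorems}

\noindent{\bf Proof of Theorem~\ref{t1}:} Part (i) follows from Lemma~\ref{l1}. The exponent is the mutual information between $W$ and $\varepsilon+W$, which is positive because these variables are correlated.

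For (ii), (\ref{A2}) and concavity of the square root give $e^{H(t)}-1\ge(\sqrt{1+It}-1)/(NI)$. By Lemma~\ref{l1},
\[
D_{J_K}(F_t)-D_{J_K}(F)\ge\big\{(NI)^{-1}-\sqrt{1-e_K}\big\}\big(\sqrt{1+It}-1\big)>0 .
\]

For (iii), write $\tau=\tau_1\le1/3$. Let $A$ be the broken line equal to one at $\tau$ and zero at the other knots. Let $\xi$ equal $-1$ with probability $\tau$ and $0$ otherwise. Then $D_A(\xi)=1$. With $\Phi$ the standard normal distribution function, (\ref{D}) gives, as $r\to0$,
\[
D_A(\xi+rZ)=1+r\,\frac{1-\tau}\tau\int_0^{\tau/(1-\tau)}\Phi^{-1}(u)\,du+o(r).
\]
The integral is negative, so we can fix $r>0$ with $D_A(\xi+rZ)<1$.

Take a symmetric, compactly supported density that is positive at zero and has finite Fisher information. Mix three copies with masses $\tau-\nu$, $2\nu$, $1-\tau-\nu$, centers $-1$, $-1/2$, $0$ and scales $\nu$, $\nu^3$, $\nu$. As $\nu\to0$, the mixture tends to the law of $\xi$ in $W_2$. Moreover $a_1\asymp\nu^{-2}$ and the other $a_k$ are $O(\nu^{-1})$, so $J_K/a_1\to A$. By (\ref{lip}), the strict inequality holds for small $\nu$. Centering the mixture does not affect it. \hfill$\square$

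\bigskip\noindent{\bf Proof of Theorem~\ref{t2}:} Take $\kappa$ from Lemma~\ref{l4} with $\zeta=\eta/6$. Let $\bb$ be a minimizer and $\cT$ the set of true variables that it omits. Put $v=\|\bd_1\|^2\wedge B^2$. Since $v\ge\|\bb^*_\cT\|^2$, the assumption on $c^*$ gives
\begin{equation}\label{C1}
|\cT|(\log p)/n\le H(v)/(1+2\eta).
\end{equation}
Comparing the criterion at $\bb$ and at $\bb^*$, we obtain
\begin{align*}
0&\ge(1-\zeta)H(v)-(1+\zeta)R-C_K\omega_n+(1+\eta)\{R-|\cT|(\log p)/n\}\\
&\ge(\eta/6)\{H(v)+R\}-C_K\omega_n .
\end{align*}
Since $\omega_n=o((\log p)/n)$, this forces $q=0$ and, by (\ref{C1}), $\cT=\emptyset$. It also gives $\|\bd_1\|^2=O(\omega_n)$. This proves (i).

For (ii), let $\bd$, $R$, $\cT$ and $v$ refer to $\hat\bb^{(0)}$, and let $\kappa\in(0,\eta/2)$ now be arbitrary. By (\ref{B3}) and (\ref{B4}), $\hat h(\be)\le h(\varepsilon)+2\kappa\sigma$. Since $\hat h\ge-1-\log m$ and $s\lambda_n=O(1)$, we have $R=O(\log\log n)$. So Lemma~\ref{l2} applies. Using $x-1\ge\log x$ and (\ref{C1}), comparison with $\bb^*$ gives
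\[
\max\big\{H(v),\,H(\|\bd\|^2)-C\sqrt R\big\}+(\eta-\kappa)R\le\frac{1+\eta}{1+2\eta}H(v)+(1+2\sigma)\kappa .
\]
As $\kappa$ is arbitrary, the first entry of the maximum shows that $v$ and $R$ are $o_P(1)$. The second then shows that $\|\bd\|=o_P(1)$. By (\ref{B5}) and continuity of $F$, $\sup|\hat F-F|=o_P(1)$.

The points $x_\pm=\hat F^{-1}(\tau_k\pm\tau_1^3)$ therefore satisfy $F(x_\pm)=\tau_k\pm\tau_1^3+o_P(1)$. By the mean value theorem and (\ref{A1}), $\hat a_k=J(u)+o_P(1)$ for some $u$ with $|u-\tau_k|\le\tau_1^3+o_P(1)$. Also $|J(u)-J(\tau_k)|\le\sqrt{I|u-\tau_k|}$. Hence
\[
\|A_{\hat\bw}-J_K\|\le2(K+1)\max_k|\hat a_k-a_k|\le2\sqrt{I/(K+1)}+o_P(1),
\]
and (ii) follows. \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem~\ref{t3}:} Condition~\ref{c3} implies $s\log n=o(\sqrt n)$. Work on the event of Theorem~\ref{t2}(i). Let $\hat\bd_1$ be the estimation error, $r_i$ the residuals and $\hat b_k$ their sample $\tau_k$-quantile.

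Almost surely at most $s+1$ residuals coincide. So each subgradient of the $k$th profiled check loss is within $(s+1)\max_i\|\bS_i\|=o_P(\sqrt{sn})$ of $-n\mathbf g_k$, where
\[
\mathbf g_k=n^{-1}\sum_i\bS_i(\tau_k-1\{r_i\le\hat b_k\}).
\]
At a minimizer all directional derivatives of $L_{\hat\bw}$ are nonnegative. Since $\hat\bw$ is bounded, $\|\sum_k\hat w_k\mathbf g_k\|=o_P(\sqrt{s/n})$.

By (\ref{B5}), $\|\bS\hat\bd_1\|_n^2=O(\omega_n)$, so a fraction $O(\omega_n^{1/3})$ of the residuals differ from the errors by more than $\omega_n^{1/3}$. As $f$ is bounded, $\|\hat\bd_1\|+|F(\hat b_k)-\tau_k|\le n^{-1/8}$ with probability tending to one. Over this range of $(\bd_1,b)$ and unit vectors $\bu$, consider the functions
\[
\bu^T\bS_1\big(1\{\varepsilon_1-\bS_1^T\bd_1\le b\}-1\{F(\varepsilon_1)\le\tau_k\}\big).
\]
They form a VC-type class of index $O(s)$, with envelope $\|\bS_1\|$ and second moments $O(n^{-1/16})$.

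For a VC-type class with index $v$, envelope $\Psi$ and second moments at most $\sigma_0^2\le E\Psi^2$, Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) bounds the expected supremum of the empirical process by a multiple of
\[
\sigma_0\sqrt{vl}+n^{-1/2}vl\,\big\|\max_i\Psi_i\big\|_{L_2},\qquad l=\log(C\|\Psi\|_{L_2}/\sigma_0).
\]
Here this is $O\{n^{-1/32}\sqrt{s\log n}+n^{-1/2}s\log n\,(s+\log n)^{1/2}\}=o(\sqrt s)$.

Gaussian integration by parts gives $E\,\bS_1\,1\{\varepsilon_1-\bS_1^T\bd_1\le b\}=f_{\|\bd_1\|^2}(b)\,\bd_1$. The scalar factor tends to $a_k$ uniformly over the range. Thus
\[
\mathbf g_k=n^{-1}\sum_i\bS_i(\tau_k-1\{F(\varepsilon_i)\le\tau_k\})-(a_k+o_P(1))\hat\bd_1+o_P(\sqrt{s/n}).
\]
The first term is $O_P(\sqrt{s/n})$. Sum with weights $\hat w_k$ and use $\ba^T\hat\bw=\langle A_{\hat\bw},J\rangle\ge I-\kappa\sqrt I>0$ to obtain the expansion. The central limit theorem gives the last statement. \hfill$\square$

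\bigskip\noindent{\bf Proof of Theorem~\ref{t4}(i):} Choose $\cT$ and a substitute $\bZ$ with $\cI_\cU<c|\cU|$ for all nonempty $\cU\subset\cT$. Let $V=Y_\cT-\bg^T\bZ\preceq\varepsilon$. We have $\bg\ne0$ because $\Var(Y_\cT)>\sigma^2$, and $E\|\bZ\|^2<\infty$ because $\cI_\cT<\infty$.

\emph{Making the comparison strict.} For small $\theta>0$, replace $\bZ$ by $\bZ+\theta Y_\cT\bg/\|\bg\|^2$ and $\bg$ by $\bg/(1+\theta)$. Conditional entropies given $Y_\cT$ are unchanged, so each $\cI_\cU$ changes by $O(\theta)$ and stays below $c|\cU|$. The residual becomes $V/(1+\theta)$. Put $\bar\rho_k=\min_bE\rho_k(\varepsilon-b)$, which exceeds $\min\rho_k$. By convexity there is $b_k$ such that, for the new $\bZ$ and $\bg$,
\[
E\rho_k(Y_\cT-\bg^T\bZ-b_k)\le\frac{\bar\rho_k+\theta\min\rho_k}{1+\theta}<\bar\rho_k .
\]
Choose $\kappa>0$ so that these expectations are below $\bar\rho_k-\kappa$ and $\cI_\cU+\kappa<c|\cU|$ for all $\cU$.

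\emph{Finding the columns.} We use a weighted form of the second moment argument of El Gamal and van der Meulen (1981). Take $|\cT|$ disjoint groups of $p'=\lfloor(p-s)/|\cT|\rfloor$ null columns. Consider a tuple with one column from each group, and denote its rows by $\mathbf z_i$. Let $\Lambda_\cU$ be the likelihood ratio of its columns in $\cU$, given the vector $\bY_\cT$, for i.i.d.\ sampling from the substitute against the standard normal law. Let $\Omega$ be the event that, for all $k$ and $\cU$,
\[
n^{-1}\sum_i\rho_k(Y_{\cT i}-\bg^T\mathbf z_i-b_k)\le\bar\rho_k-\kappa,\qquad\Lambda_\cU\le e^{n(\cI_\cU+\kappa)} .
\]
Put $\Xi=\Lambda_\cT1_\Omega$ and condition on $\bY_\cT$. The mean of $\Xi$ is the conditional probability of $\Omega$ under the substitute. It tends to one in probability by the law of large numbers.

Given also the columns in $\cU$, the mean of $\Xi$ is at most $\min\{\Lambda_\cU,e^{n(\cI_\cU+\kappa)}\}$. Two tuples that share exactly these columns therefore satisfy $E\,\Xi\Xi'\le e^{n(\cI_\cU+\kappa)}$. Disjoint tuples are independent. So the average of $\Xi$ over all tuples has variance at most
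\[
\sum_{\cU\ne\emptyset}(p')^{-|\cU|}e^{n(\cI_\cU+\kappa)}\to0 .
\]
With probability tending to one, $\Omega$ holds for some tuple. Let $\bb'$ equal $\bg$ on that tuple, $\bb^*$ on $\cM\setminus\cT$, and zero elsewhere.

\emph{The true model.} The convex function $n^{-1}\sum_i\rho_k(Y_i-\bS_i^T\bb_1-b)$ of $(b,\bb_1)$ converges pointwise, hence locally uniformly, to its coercive expectation. By Jensen's inequality the minimum of that expectation is $\bar\rho_k$. So the empirical minimum tends to $\bar\rho_k$, which proves (i). \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem~\ref{t4}(ii):} Let $P_Y$ be the law of the response. Let $\mathcal P$ be the set of laws of pairs $(Z,Y)$ with second marginal $P_Y$ and divergence at most $c$ from $\mathcal N(0,1)\otimes P_Y$. This set is weakly compact and has bounded second moments, so it is compact for the Wasserstein distance $W_1$. It is invariant under $Z\mapsto-Z$.

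The functional $\cE_\tau(V)=\min_bE\rho_\tau(V-b)$ is convex, positively homogeneous and $W_1$-Lipschitz. We have $V\preceq\varepsilon$ if and only if $\cE_\tau(V)\le\cE_\tau(\varepsilon)$ for all $\tau\in(0,1)$. This is the integrated quantile criterion for the convex order (Shaked and Shanthikumar, 2007, Section 3.A). For $\gamma\ge0$,
\begin{equation}\label{C2}
\cE_\tau(Y-\gamma Z)\ge\gamma\cE_\tau(-Z)-\cE_\tau(-Y),\qquad\inf_{\mathcal P}\cE_\tau(-Z)>0 .
\end{equation}
Hence the subsets of $\mathcal P\times[0,\infty)$ on which $\cE_\tau(Y-\gamma Z)\le\cE_\tau(\varepsilon)$ are compact. Since $c<c^+$, their intersection over dyadic $\tau$ is empty. It is therefore empty already over the levels $\tau_1,\dots,\tau_K$ for some $K$.

\emph{Choosing the weights.} Let $\mathcal C\subset\mathbb R^K$ consist of the vectors that dominate $(\cE_{\tau_k}(Y-\gamma Z))_k$ coordinatewise for some element of $\mathcal P\times[0,\infty)$. This set is closed by (\ref{C2}), and it omits $(\cE_{\tau_k}(\varepsilon))_k$.

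It is also convex. Given two elements $(Z_0,\gamma_0)$ and $(Z_1,\gamma_1)$, couple $Z_0$ and $Z_1$ comonotonically given $Y$. Divergence from the normal law is convex along comonotone interpolation (McCann, 1997). So a convex combination of $\gamma_0Z_0$ and $\gamma_1Z_1$ again has the form $\gamma Z$ with $(Z,Y)$ in $\mathcal P$. Convexity of $\cE_\tau$ now gives convexity of $\mathcal C$.

Strict separation provides a vector $\bw$, which is nonnegative because $\mathcal C$ is closed under increasing coordinates. With (\ref{C2}) and the sign symmetry of $\mathcal P$, we get $\kappa>0$ such that
\begin{equation}\label{C3}
D_{A_\bw}(Y-\gamma Z)\ge D_{A_\bw}(\varepsilon)+\kappa(1+|\gamma|)\quad\text{on }\mathcal P\times\mathbb R .
\end{equation}

\emph{Passing to the sample.} The empirical law of $\bY$ converges to $P_Y$. By Sanov's theorem and a union bound over $j\ge2$, the empirical laws of $(X_{ij},Y_i)_{i\le n}$ all lie in any given weak neighborhood of $\mathcal P$ with probability tending to one. Their second moments are uniformly bounded in probability, so their largest $W_1$ distance from $\mathcal P$ is $o_P(1)$. Then (\ref{C3}) gives, with probability tending to one,
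\[
n^{-1}L_\bw(\bY-\bX\bb)\ge D_{A_\bw}(\varepsilon)+\kappa/2
\]
for all $\bb$ with $\|\bb\|_0\le1$ and $\beta_1=0$. At $\bb^*$ the criterion tends to $D_{A_\bw}(\varepsilon)$. This proves (ii). \hfill$\square$

\bigskip\noindent{\bf Proof of Theorem~\ref{t5}:} \emph{A lower bound.} By D\"umbgen et al.\ (2011, Theorem 2.2 and Remark 2.3), the minimum defining $\Delta(f)$ is attained by a density $f^\circ$ that lies below $f$ in the convex order and satisfies $\int f\log f^\circ=\int f^\circ\log f^\circ$. Thus $f^\circ$ has entropy $h(\varepsilon)+\Delta(f)$. Since $-\log f^\circ$ is convex, every $V\preceq\varepsilon$ satisfies
\[
h(V)\le-E\log f^\circ(V-EV)\le-E\log f^\circ(\varepsilon)=h(\varepsilon)+\Delta(f).
\]
For a substitute with residual $V$, $\cI_\cT$ is at least the mutual information $h(Y_\cT)-h(V\mid\bZ)$ between $\bZ$ and $Y_\cT$. Therefore
\begin{equation}\label{C4}
c^+\ge\min_{\emptyset\ne\cT\subset\cM}\frac{H(\|\bb_\cT^*\|^2)-\Delta(f)}{|\cT|}.
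\end{equation}

\emph{Part (i).} Among the sets attaining (\ref{cstar}), let $\cT$ be minimal under inclusion. The true predictors form a substitute with $\bg=\bb_\cT^*$ and
\[
\cI_\cU=H(\|\bb_\cT^*\|^2)-H(\|\bb^*_{\cT\setminus\cU}\|^2).
\]
This equals $c^*|\cT|$ for $\cU=\cT$. By minimality it is strictly below $c^*|\cU|$ for all other nonempty $\cU$. So $c^+\le c^*$, and (\ref{C4}) gives equality for log-concave $f$.

Suppose that $f$ is not log-concave. Since it is continuous, there are $z$ and $d>0$ with $f(z)^2<f(z-d)f(z+d)$. The substitute above has joint density $g(\mathbf x,y)=\phi(\mathbf x)f(y-\bg^T\mathbf x)$, where $\phi$ is the standard normal density. Choose $\mathbf x_0$ with $\bg^T\mathbf x_0=d$, and let $\chi$ be the indicator of a small ball about $(\mathbf 0,z)$. For small $\theta>0$,
\[
g_\theta(\mathbf x,y)=g(\mathbf x,y)+\theta\{\chi(\mathbf x,y)+\chi(\mathbf x-\mathbf x_0,y-d)-\chi(\mathbf x-\mathbf x_0,y)-\chi(\mathbf x,y-d)\}
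\]
is a density with the same $\mathbf x$-marginal and $y$-marginal as $g$. Write $v=y-\bg^T\mathbf x$. For convex $\varphi$, the expectation of $\varphi(v)$ changes by
\[
\theta\int\chi\,\{2\varphi(v)-\varphi(v-d)-\varphi(v+d)\}\le0 .
\]
So $g_\theta$ defines a substitute. Since the marginals are fixed,
\[
\frac{\partial\cI_\cT}{\partial\theta}=\int\chi\,\log\frac{\{g(\mathbf x,y)+\theta\}\{g(\mathbf x+\mathbf x_0,y+d)+\theta\}}{\{g(\mathbf x+\mathbf x_0,y)-\theta\}\{g(\mathbf x,y+d)-\theta\}} .
\]
At the center of the ball and $\theta=0$, the ratio equals $f(z)^2/\{f(z-d)f(z+d)\}<1$. The derivative is thus negative when the ball and $\theta$ are small, and $\cI_\cT<c^*|\cT|$. Every other $\cI_\cU$ is convex in $\theta$ and bounded by $\cI_\cT$, so it stays below $c^*|\cU|$ for small $\theta$. Hence $c^+<c^*$.

\emph{An upper bound.} Let $V\preceq\varepsilon$ be centered, have finite entropy, and be independent of $Y$. Let $\bZ$ be the sum of $(Y-V)\mathbf 1/(\sqrt s\|\bb^*\|)$ and an independent standard normal vector in the orthogonal complement of $\mathbf 1\in\mathbb R^s$. This is a substitute for $\cM$ with residual $V$, and direct calculation gives
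\begin{equation}\label{C5}
\cI_{\cM}\le\tfrac12\log(2\pi e\|\bb^*\|^2)+\sigma^2/\|\bb^*\|^2-h(V).
\end{equation}
For a proper subset $\cU$, the law of $\bZ_\cU$ given $(Y,V)$ is normal with the nonsingular covariance $\mathbf I-\mathbf 1\mathbf 1^T/s$. Convexity of divergence gives $\cI_\cU\le C_s(1+\sigma^2/\|\bb^*\|^2)$, where $C_s$ depends only on $s$.

\emph{Part (ii).} We have $\frac12\log(2\pi et)\le H(t)+h(\varepsilon)\le\frac12\log\{2\pi e(t+\sigma^2)\}$. For strong signals, the minima in (\ref{cstar}) and (\ref{C4}) are therefore attained at $\cM$, so $s(c^*-c^+)\le\Delta(f)$. Taking $V$ with density $f^\circ$ in (\ref{C5}) gives $s(c^*-c^+)\ge\Delta(f)-o(1)$, because the other $\cI_\cU$ stay bounded.

\emph{Part (iii).} As $\nu\to0$ we have $h(\varepsilon)\to-\infty$, so $c^*\to\infty$. Put $d=E|\varepsilon|/2$, which stays away from zero. The function $\cE_\tau(\varepsilon)=\int_\tau^1F^{-1}$ is concave in $\tau$, vanishes at both ends and has maximum $d$. It is therefore at least $d\tau(1-\tau)$, which equals $\cE_\tau(V)$ for $V$ uniform on $[-d,d]$. So $V\preceq\varepsilon$. The upper bound with this $V$ shows that $c^+$ stays bounded. \hfill$\square$

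\begin{thebibliography}{99}\small
\bibitem{Ba} Barron, A. R. (1986). Entropy and the central limit theorem. \emph{Ann. Probab.} 14.
\bibitem{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\bibitem{BFW} Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. \emph{J. R. Stat. Soc. B} 73. arXiv:0912.5200.
\bibitem{CM} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.
\bibitem{CCK} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.
\bibitem{DSS} D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39.
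\bibitem{EM} El Gamal, A. and van der Meulen, E. (1981). A proof of Marton's coding theorem for the discrete memoryless broadcast channel. \emph{IEEE Trans. Inform. Theory} 27.
\bibitem{FL} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem{FKXS} Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\bibitem{Ja} Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43.
\bibitem{JKR} Jin, Y., Kim, Y.-H. and Rao, B. D. (2010). Support recovery of sparse signals. arXiv:1003.0888.
\bibitem{Ko} Koenker, R. (1984). A note on L-estimates for linear models. \emph{Statist. Probab. Lett.} 2.
\bibitem{La} Lapidoth, A. (1996). Mismatched decoding and the multiple-access channel. \emph{IEEE Trans. Inform. Theory} 42.
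\bibitem{Mc} McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128.
\bibitem{PP} Pal, S. and Pitman, J. (2008). One-dimensional Brownian particle systems with rank-dependent drifts. \emph{Ann. Appl. Probab.} 18.
\bibitem{P79} Parzen, E. (1979). Nonparametric statistical data modeling. \emph{J. Amer. Statist. Assoc.} 74.
\bibitem{P83} Parzen, E. (1983). Entropy interpretation of goodness of fit tests. Technical report, Texas A\&M University.
\bibitem{SC} Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. \emph{IEEE Trans. Inform. Theory} 63.
\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.
\bibitem{St} Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2.
\bibitem{TWZZ} Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.
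\bibitem{ZY} Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. \emph{Ann. Statist.} 36.
\end{thebibliography}

\end{document}
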